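# Optimal Mirror-Prox Rates for Variational Inequalities under One-Sided Bregman Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

The mirror-prox algorithm solves monotone variational inequalities with singular operators at a rate of $\mathcal O(1/T)$ when the operator $A$ is Bregman continuous or, more generally, relatively Lipschitz. Both conditions constrain the full variation of $A$ at every scale. We replace them with the *one-sided* requirement that $\beta\nabla h-A$ be monotone, together with a coarse bound that every bounded operator satisfies. We prove that mirror-prox then attains a dimension-free $\mathcal O(\log T/T)$ rate, without knowledge of the problem's constants. This holds for a class of Bregman functions $h$ that includes the Euclidean, entropic, self-concordant and inverse-barrier ones. The stochastic $\mathcal O(1/\sqrt T)$ rate is preserved. We also show that the logarithm is necessary: no deterministic first-order method can remove it, even on a Euclidean ball.

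## 1 Introduction

Adversarial training, resource allocation and equilibrium computation all involve several objectives that cannot be merged into a single loss function. *Variational inequalities* (VIs) treat these problems in a common way, by replacing the gradient of the loss with a general operator $A$.

When $A$ is monotone and Lipschitz continuous, the reference methods are the extra-gradient algorithm of Korpelevich [8] and the mirror-prox algorithm of Nemirovski [11], whose $\mathcal O(1/T)$ rate is optimal [10, 14]. However, many operators blow up near the boundary of the feasible region. Antonakopoulos, Belmega and Mertikopoulos [1] showed that the $\mathcal O(1/T)$ rate survives such singularities if $A$ is *Bregman continuous* relative to a reference function $h$.

In convex minimization, a simpler condition suffices: Bauschke et al. [3] and Lu et al. [9] only ask that $\beta h-f$ be convex. Its operator analogue is the monotonicity of $\beta\nabla h-A$. This condition is considered in [1] and set aside, because the descent lemma behind it has no counterpart for operators. Indeed, it controls only the symmetric part of the Jacobian of $A$, and the rotational part may be unbounded even in the interior of the domain.

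**Our contributions.** We determine the rate that this one-sided condition allows. Some normalization is needed, since every skew-symmetric linear operator satisfies it with $\beta=0$. We use a *coarse* bound, which holds for bounded operators, Bregman continuous operators, and their sums. Bregman continuity thus implies both of our conditions on $A$.

1. We show that mirror-prox converges at a rate of $\mathcal O(\log T/T)$ with a perfect oracle and $\mathcal O(1/\sqrt T)$ with a stochastic one (Theorem 1). This requires a geometric property of $h$, which we verify with dimension-free constants for the Bregman functions used in [1] and for other standard choices.
2. We show that a single adaptive method attains the $\mathcal O(\log T/T)$ rate in this setting and retains the $\mathcal O(1/T)$ rate of [1], for every $h$, under Bregman continuity (Theorem 2).
3. We prove a matching $\Omega(\log T/T)$ lower bound for all deterministic first-order methods (Theorem 3).

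**Related work.** Bregman continuity has been relaxed to a three-point condition known as relative Lipschitzness by Cohen et al. [5] and Stonyakin et al. [16]. This also implies both of our conditions. Our coarse bound is the inexact condition of [16] with an error of *constant* size, which by itself leaves a non-vanishing term in their guarantee. Universal methods [2, 4, 16] adapt to various two-sided moduli of continuity, and give rates of order $1/\sqrt T$, up to logarithms, when the operator is only known to be bounded.

The closest work is that of Vyas and Bullins [17], who analyze a generalization of mirror-prox under the one-sided condition. They identify the circulation of $A$ around triangles as the obstruction, and their bound [17, Theorem 3.2] contains a circulation term that does not decrease with $T$. We start from their three-point identity and show that the one-sided condition itself controls the circulation.

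This last step is a Korn-type inequality. In Euclidean space, it is classical that fields with bounded symmetric gradient are locally log-Lipschitz but need not be Lipschitz; see Reimann [15]. Our version holds for singular geometries, up to the boundary, and with no dependence on the dimension. To our knowledge, this version and the lower bound are new.

## 2 Preliminaries

Let $\mathcal X$ be a convex subset, possibly not closed, of a finite-dimensional normed space $\mathcal V$. Let $A\colon\mathcal X\to\mathcal V^*$ be continuous and *monotone*, i.e., $\langle A(x')-A(x),x'-x\rangle\ge0$ on $\mathcal X$. We seek $x^*\in\mathcal X$ such that
$$\langle A(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X.\tag{VI}$$

As in [1], a *Bregman function* is a proper, l.s.c., convex function $h$ with $\operatorname{dom}h=\mathcal X$ and a continuous subgradient selection $\nabla h$ on $\mathcal X^\circ=\operatorname{dom}\partial h$, such that
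$$D(p,x):=h(p)-h(x)-\langle\nabla h(x),p-x\rangle\ge\tfrac K2\|p-x\|_x^2 .$$
Here $K>0$, and $\|\cdot\|_x\ge\mu\|\cdot\|$ is a family of local norms with $\mu>0$. We write $K_0=K\mu^2$ and $x_c=\arg\min h$.

The *prox-mapping* is $P_x(v)=\arg\min_{x'\in\mathcal X}\{\langle v,x-x'\rangle+D(x',x)\}$. For $x\in\mathcal X^\circ$, the point $x^+=P_x(v)$ lies in $\mathcal X^\circ$ and satisfies [1, Proposition B.1]
$$D(p,x^+)\le D(p,x)-D(x^+,x)+\langle v,x^+-p\rangle\quad\text{for all }p\in\mathcal X.\tag{2.1}$$

We measure accuracy by the *restricted gap function*
$$\operatorname{Gap}_H(\hat x)=\sup\{\langle A(p),\hat x-p\rangle: p\in\mathcal X,\ D(p,x_c)\le H\}.$$

## 3 One-sided Bregman continuity

For a triple $\Delta=(x,x',x'')$ in $\mathcal X^\circ$, let
$$E(\Delta)=D(x',x)+D(x'',x'),\qquad \Psi(\Delta)=\langle A(x')-A(x),x'-x''\rangle .$$
The operator is $\beta_0$-*Bregman continuous* [1] if $\|A(x')-A(x)\|_{x',*}\le\beta_0\sqrt{2D(x',x)}$ for all $x,x'$. By strong convexity, this implies *relative Lipschitzness*,
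$$\Psi(\Delta)\le L\,E(\Delta)\quad\text{for all }\Delta,\tag{RL}$$
with $L=\beta_0/\sqrt K$.

**Conditions on the operator.** We keep only two consequences of (RL).

**Definition 1.** The operator $A$ is *one-sided Bregman continuous* with constant $\beta\ge0$ if
$$\langle A(x')-A(x),x'-x\rangle\le\beta\langle\nabla h(x')-\nabla h(x),x'-x\rangle\quad\text{for all }x,x'\in\mathcal X^\circ.\tag{OS}$$
It is *coarsely bounded* at scale $\varrho>0$ with constant $G>0$ if
$$\Psi(\Delta)\le G\,\big(E(\Delta)+\varrho^2\big)\quad\text{for all }\Delta.\tag{CB}$$

Taking $x''=x$ shows that (RL) implies (OS) with $\beta=L$. It also implies (CB) with $G=L$ at every scale. Both conditions are preserved under sums. If $\|A\|_*\le M$, then $\Psi\le2M\sqrt{2E/K_0}$, so (CB) holds with $G=\sqrt{2/K_0}\,M/\varrho$. In particular, (CB) is automatic when $\mathcal X$ is compact.

**Example 3.1** (Separately smooth min-max problems). Let $A=(\nabla_{x_1}f,-\nabla_{x_2}f)$ for a $C^1$ convex-concave function $f$, and let $h=h_1+h_2$. Suppose that $\beta h_1-f(\cdot,x_2)$ and $\beta h_2+f(x_1,\cdot)$ are convex for all $x_1,x_2$. Then $\beta h_1-\beta h_2-f$ is convex-concave, so its field $\beta\nabla h-A$ is monotone. Hence (OS) holds with no assumption on the mixed derivatives of $f$.

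**Example 3.2** (A singular operator with a vortex). Let $\mathcal X=[0,1)^d$ with $d\ge2$, and let $h(x)=\sum_i(1-x_i)^{-1}$. The queueing operator $((1-x_i)^{-1})_i$ is Bregman continuous with an absolute constant [1, Example 3.5]. To its first two coordinates, add the classical logarithmic vortex
$$z+\log(1/\|z\|_2)\,Jz,\qquad z=(x_1-\tfrac12,\,x_2-\tfrac12),$$
where $J$ is the rotation by $\pi/2$. This field is continuous and bounded. For $z\ne0$, the symmetric part of its Jacobian has eigenvalues $1/2$ and $3/2$. The sum is therefore monotone and satisfies (OS) and (CB), at any fixed scale, with constants independent of $d$.

Now take $x'=(\frac12,\dots,\frac12)$, $x=x'+\varepsilon e_1$ and $x''=x'+\varepsilon e_2$. Then $\Psi=\varepsilon^2\log(1/\varepsilon)$. Thus (RL), and hence Bregman continuity, fails for *every* Bregman function that is $C^2$ near $x'$.

**Conditions on the geometry.** Our analysis enlarges a small triangle until it reaches the scale $\varrho$, where (CB) becomes informative. The next definition says that there is room to do so. If $h$ is $C^2$ on the relative interior $\operatorname{ri}\mathcal X$, we write $|z|_y^2=h''(y)[z,z]$ for $z\in\mathcal Z=\operatorname{span}(\mathcal X-\mathcal X)$.

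**Definition 2.** Let $\kappa\ge1$ and $\varrho>0$. A Bregman function $h$ is *$(\kappa,\varrho)$-dilatable* if it is $C^2$ on $\operatorname{ri}\mathcal X$ and the following holds. For every triple $\Delta$ in $\operatorname{ri}\mathcal X$ with $0<E=E(\Delta)\le\varrho^2$, there is a point $o\in\operatorname{aff}\mathcal X$ such that, for all $s\in[1,\varrho/\sqrt E]$, the triangle $\Delta_s=o+s(\operatorname{conv}\Delta-o)$ lies in $\operatorname{ri}\mathcal X$ and
$$|y-o|_y^2\le\kappa s^2E,\qquad \tau(1-\tau)\,|b-a|^2_{(1-\tau)a+\tau b}\le\kappa s^2E\tag{3.1}$$
for all $y,a,b\in\Delta_s$ and $\tau\in[0,1]$.

**Proposition 1.** *The following Bregman functions are dilatable, in every dimension.*

| Function $h$ | Domain | $\kappa$ | $\varrho$ |
|---|---|---|---|
| $\frac12\sum_i x_i^2$ | $\mathbb R^d$ | $112^2$ | arbitrary |
| $\frac12\sum_i x_i^2$ | Euclidean ball of radius $R$ | $224^2$ | $R/28$ |
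| $\sum_i(1-x_i)^{-1}$ | $[0,1)^d$ | $112^2$ | $1/56$ |
| standard self-concordant | open convex set | $112^2$ | $1/56$ |
| $\sum_i x_i\log x_i$ | simplex | $100$ | $1/6$ |

*Moreover, if each $h_j$ is $(\kappa,\varrho)$-dilatable on $\mathcal X_j$, then so is $\sum_jh_j$ on $\prod_j\mathcal X_j$.*

Our main tool is that (OS) and (CB) together give back (RL), up to a logarithm. We write $\log_+=\max\{\log,0\}$.

**Proposition 2** (Bregman–Korn inequality). *Let $h$ be $(\kappa,\varrho)$-dilatable, and let $A$ be monotone and satisfy (OS) and (CB) at scale $\varrho$. For $\delta>0$, set*
$$L(\delta)=15\kappa\big(G+\beta+\beta\log_+(\varrho^2/\delta)\big).$$
*Then every triple $\Delta$ in $\mathcal X^\circ$ satisfies*
$$\Psi(\Delta)\le L(\delta)\,\big(E(\Delta)+\delta\big).\tag{3.2}$$

Propositions 1 and 2 are proved in Appendices A and B.

*Remark 1.* Dilatability enters the theorems below only through (3.2), which passes to subsets. They therefore also apply when the box of Example 3.2 is intersected with a demand constraint $\sum_ix_i=\text{const}$, as in the resource sharing problem of [1].

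## 4 The mirror-prox algorithm

We make the following assumptions.

**Assumption 1.** (VI) has a solution.

**Assumption 2.** $h$ is $(\kappa,\varrho)$-dilatable, and $A$ is monotone and satisfies (OS) and (CB) at scale $\varrho$.

A query at $X_t$, for $t=1,\frac32,2,\dots$, returns $V_t=A(X_t)+U_t$. Given the history $\mathcal F_t$ preceding the answer, the noise satisfies $\mathbb E[U_t\mid\mathcal F_t]=0$ and $\mathbb E[\|U_t\|_*^2\mid\mathcal F_t]\le\sigma^2$. Starting from $X_1=x_c$, the mirror-prox algorithm iterates
$$X_{t+1/2}=P_{X_t}(-\gamma_tV_t),\qquad X_{t+1}=P_{X_t}(-\gamma_tV_{t+1/2}),\tag{MP}$$
and returns $\bar X_T=\sum_{t=1}^T\gamma_tX_{t+1/2}\big/\sum_{t=1}^T\gamma_t$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Fix $H>0$ and $T\ge1$, and let*
$$L_T=15\kappa\big(G+\beta+\beta\log_+(\varrho^2T/H)\big).$$
*Run (MP) with deterministic step-sizes $\gamma_t>0$.*

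*a) If $\sigma=0$ and $\gamma_t\le1/L_T$, then $\operatorname{Gap}_H(\bar X_T)\le2H/\sum_{t=1}^T\gamma_t$. In particular, $\gamma_t=1/L_T$ gives*
$$\operatorname{Gap}_H(\bar X_T)\le\frac{2L_TH}{T}=\mathcal O\Big(\frac{\log T}{T}\Big).$$

*b) If $\sigma>0$ and $\gamma_t\le1/(2L_T)$, then*
$$\mathbb E[\operatorname{Gap}_H(\bar X_T)]\le\frac{3H+5(\sigma^2/K_0)\sum_{t=1}^T\gamma_t^2}{\sum_{t=1}^T\gamma_t}.$$
*In particular, $\gamma_t=\min\{1/(2L_T),\sqrt{K_0H/T}/\sigma\}$ gives*
$$\mathbb E[\operatorname{Gap}_H(\bar X_T)]\le\frac{6L_TH}{T}+8\sigma\sqrt{\frac H{K_0T}}.$$

In part (b), the coefficient of $1/\sqrt T$ involves neither $G$ nor $\beta$. By contrast, the usual bound for a bounded, non-Lipschitz operator carries the size of the operator in this term [6].

Let $\Delta^t=(X_t,X_{t+1/2},X_{t+1})$. With a perfect oracle, the proof rests on the standard energy inequality
$$\gamma_t\langle A(X_{t+1/2}),X_{t+1/2}-p\rangle\le D(p,X_t)-D(p,X_{t+1})+\gamma_t\Psi(\Delta^t)-E(\Delta^t).\tag{4.1}$$
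Under Bregman continuity, a small constant step-size makes the sum of the last two terms nonpositive. In our setting this may be impossible, but Proposition 2 reduces the sum to $\delta$ at a cost in step-size that is logarithmic in $1/\delta$. The details are in Appendix C.

## 5 The adaptive mirror-prox algorithm

The step-size of Theorem 1 depends on $\beta,G,\kappa,\varrho,H$ and $T$. With a perfect oracle, none of these needs to be known, because the error term in (4.1) is observable. We use the inexact backtracking test of [16], with summable tolerances.

---

**Algorithm 1:** adaptive mirror-prox with summable tolerances

**Require:** Bregman function $h$, arbitrary $\gamma_0>0$ and $\delta>0$

Set $X_1=x_c$. For $t=1,2,\dots$:

1. Query $V_t=A(X_t)$. Set $\gamma_t=\gamma_{t-1}$ and $\delta_t=\delta/(t(t+1))$.
2. Compute $X_{t+1/2}$ and $X_{t+1}$ by (MP).
3. If $\gamma_t\Psi(\Delta^t)>E(\Delta^t)+\delta_t$, halve $\gamma_t$ and return to step 2.

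---

**Theorem 2.** *Run Algorithm 1 with a perfect oracle, let $T\ge1$, and suppose that one of the following holds.*

*a) Assumption 2 is satisfied. In this case let $L^*=15\kappa\big(G+\beta+\beta\log_+(\varrho^2T(T+1)/\delta)\big)$.*

*b) $h$ is any Bregman function, and $A$ is monotone and satisfies (RL). In this case let $L^*=L$.*

*Then the first $T$ iterations use at most $2T+\max\{0,\log_2(2\gamma_0L^*)\}$ queries, and*
$$\operatorname{Gap}_H(\bar X_T)\le\frac{(H+\delta)\max\{1/\gamma_0,\,2L^*\}}{T}\quad\text{for all }H>0 .$$

Case (b) is essentially known [16]. We include it to show that the same algorithm keeps the $\mathcal O(1/T)$ rate on every problem covered by [1, Theorem 2].

## 6 Optimality of the rate

We now show that the logarithm is a property of the problem class. A *deterministic first-order method* with budget $T$ evaluates $A$ at $T$ points and then outputs a point $\hat x$. Each of these points may be an arbitrary function of the previous answers.

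**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $T\ge1$, $d\ge3T+1$, $R>0$ and $G\ge\beta>0$. Let $\mathcal X=\{x\in\mathbb R^d:\|x\|_2\le R\}$, $h=\frac12\|\cdot\|_2^2$, $H=R^2/2$ and $\varrho=R/28$. For every deterministic first-order method with budget $T$, there is a $C^1$ monotone operator satisfying (OS) and (CB) on $\mathcal X$ for which*
$$\operatorname{Gap}_H(\hat x)\ge c\,\frac{(G+\beta\log T)R^2}{T}.$$

Together with Theorem 1, this shows that the deterministic minimax rate on this class is $\Theta((G+\beta\log T)R^2/T)$ for $T\ge2$.

The classical $\Omega(1/T)$ bound uses a skew-symmetric chain in which each query reveals one new coordinate. Multiplying the chain by $\lambda\approx\log T$ multiplies the gap by $\lambda$ without affecting (OS), but it also multiplies $G$ by $\lambda$.

To avoid this, we keep the strong links only near the last revealed coordinate. Further back, we replace them by links of length $\lambda$ and unit strength. The replacement is made gradually, as a function of the logarithm of a tail energy, so that it can be corrected to a monotone operator with bounded symmetric part. This logarithmic multiplier is inspired by the map of Kalton and Peck [7]. The construction is given in Appendix D.

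## 7 Concluding remarks

The smoothness condition of Bauschke et al. [3] extends to coarsely bounded monotone operators in dilatable geometries. The cost is one logarithmic factor, and this cost is unavoidable in general.

Several questions remain open. We do not know the optimal rate for Bregman functions that are not dilatable. Our lower bound concerns deterministic methods, and its hard operator is not constructed as the field of a min-max problem. It would be interesting to know whether the problems of Example 3.1 admit an $\mathcal O(1/T)$ rate. We have not tried to optimize the absolute constants.

# A Dilatable Bregman functions

The first four rows of Proposition 1 follow from one criterion.

**Lemma A.1.** *Let $h$ be $C^2$ on $\operatorname{ri}\mathcal X$, let $0<r\le r_0$, and let $\Omega_x=\{y\in\operatorname{ri}\mathcal X:|y-x|_x\le r_0\}$. Suppose that, for every $x\in\operatorname{ri}\mathcal X$:*

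*(i) $\frac12|z|_x\le|z|_y\le2|z|_x$ for all $y\in\Omega_x$ and $z\in\mathcal Z$;*

*(ii) every $z\in\mathcal Z$ with $|z|_x\le r$ is a difference of two points of $\Omega_x$.*

*Then $h$ is dilatable with $\varrho=r/28$ and $\kappa=(112r_0/r)^2$.*

*Proof.* For $a,b\in\operatorname{ri}\mathcal X$, Taylor's formula gives $D(b,a)=\int_0^1(1-\tau)|b-a|^2_{a+\tau(b-a)}\,d\tau$. By (i), and since $D(\cdot,a)$ is nondecreasing along rays from $a$,
$$D(b,a)\ge\tfrac18\min\{|b-a|_a^2,\,r_0^2\}.$$
Let $\Delta=(x,x',x'')$ have $0<E\le\varrho^2<r_0^2/8$. Then $|x'-x|_x^2\le8D(x',x)$, so $x'\in\Omega_x$. Consequently, $|x''-x'|_x^2\le4|x''-x'|^2_{x'}\le32D(x'',x')$. The triangle thus has $|\cdot|_x$-diameter at most $\sqrt{40E}\le7\sqrt E$, and it lies in the convex set $\Omega_x$.

Let $\Lambda=2\varrho/\sqrt E\ge2$. The vectors $z_1=2\Lambda(x'-x)$ and $z_2=2\Lambda(x''-x)$ have norm at most $28\varrho=r$. By (ii), there are points $y_j\in\Omega_x$ with $y_j+z_j\in\Omega_x$. By convexity, the homothety
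$$y\mapsto y^+=\tfrac12(y_1+y_2)+\Lambda(y-x)$$
maps $x,x',x''$ into $\Omega_x$. Let $o$ be its fixed point. Then $\Delta_s\subseteq\Omega_x$ for $1\le s\le\Lambda$.

For $y\in\operatorname{conv}\Delta$, we have
$$|y-o|_x=\frac{|y^+-y|_x}{\Lambda-1}\le\frac{4r_0}\Lambda=56\frac{r_0}r\sqrt E .$$
Scaling by $s$ and applying (i) gives the first bound in (3.1). The second quantity in (3.1) is at most $\frac14\cdot4\cdot49s^2E\le\kappa s^2E$. ∎

*Proof of Proposition 1.* In the Euclidean case, take any $r=r_0$ on $\mathbb R^d$, and $(r,r_0)=(R,2R)$ on the ball.

For a closed, standard self-concordant function with open domain, $|y-x|_x=t<1$ implies $y\in\mathcal X$ and $(1-t)|z|_x\le|z|_y\le|z|_x/(1-t)$ [13, Theorem 2.1.1]. Lemma A.1 then applies with $r=r_0=1/2$.

For $h(x)=\sum_i(1-x_i)^{-1}$, we have $|z|_x^2=2\sum_iz_i^2/(1-x_i)^3$. If $|y-x|_x\le1/2$, then $|y_i-x_i|\le(1-x_i)/\sqrt8$ for all $i$. Since $(1\pm1/\sqrt8)^3\in[1/4,4]$, condition (i) holds with $r_0=1/2$. Condition (ii) holds with $r=1/2$ by writing $z=(x+z^+)-(x+z^-)$, where $z^\pm\ge0$ are the positive and negative parts of $z$.

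For the entropy, $|z|_y^2=\sum_iz_i^2/y_i$, and we use this formula for all $z\in\mathbb R^d$. Let $m$ and $M$ be the coordinatewise minimum and maximum of $x,x',x''$. The Hellinger bound $\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\le D(a,b)$ gives
$$\sum_i\frac{(M_i-m_i)^2}{M_i}\le4\sum_i\big(\sqrt{M_i}-\sqrt{m_i}\big)^2\le8E .$$
The function $t\mapsto(t-m_i)^2/t$ increases on $[m_i,\infty)$. Hence, for $y,a,b\in\operatorname{conv}\Delta$,
$$|y-m|_y^2\le8E,\qquad\tau(1-\tau)|b-a|_{(1-\tau)a+\tau b}^2\le\sum_i\frac{(b_i-a_i)^2}{\max\{a_i,b_i\}}\le8E .\tag{A.1}$$

Let $\alpha=1-\sum_im_i$. By Cauchy–Schwarz, $\alpha\le|y-m|_y\le\sqrt{8E}$, so $s\alpha\le1/2$ whenever $1\le s\le1/(6\sqrt E)$. With $o=m/(1-\alpha)$, we get
$$o+s(y-o)=s(y-m)+\frac{1-s\alpha}{1-\alpha}\,m\ge\frac y2 .$$
The dilated points therefore lie in $\operatorname{ri}\mathcal X$, and the Hessian at most doubles under the dilation. Finally, $y-o=(y-m)-\alpha o$ and $|o|_y^2\le1/(1-\alpha)\le2$, so $|y-o|_y^2\le8(1+\sqrt2)^2E\le50E$. Together with (A.1), this gives (3.1) with $\kappa=100$.

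For products, $E=\sum_jE_j$ and $\varrho/\sqrt E\le\varrho/\sqrt{E_j}$. Choose the center factor by factor, using the common vertex when $E_j=0$, and add the bounds (3.1). ∎

# B The Bregman–Korn inequality

*Proof of Proposition 2.* The maps $A$ and $\nabla h$ are continuous, and $h$ is continuous along segments of $\mathcal X$. It therefore suffices to treat triples in $\operatorname{ri}\mathcal X$. If $E=0$, then $\Psi=0$. If $E>\varrho^2$, then $\Psi\le2GE$ by (CB). We may thus assume that $0<E\le\varrho^2$. Let $o$ be as in Definition 2 and let $\Lambda=\varrho/\sqrt E$.

**Step 1: Reduction to a circulation.** This step follows [17]. Define
$$I(a,b)=\int_0^1\langle A(a+\tau(b-a)),b-a\rangle\,d\tau,\qquad D_A(b,a)=I(a,b)-\langle A(a),b-a\rangle .$$
Integrating monotonicity and (OS) along $[a,b]$ gives
$$0\le D_A(b,a)\le\beta D(b,a).\tag{B.1}$$
Let $\Gamma(s)$ be the sum of $I$ over the three oriented edges of $\Delta_s$, so that $\Gamma(1)=I(x,x')+I(x',x'')-I(x,x'')$. Expanding this expression yields
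$$\Psi(\Delta)=D_A(x',x)+D_A(x'',x')-D_A(x'',x)-\Gamma(1)\le\beta E+|\Gamma(1)|.\tag{B.2}$$

**Step 2: Variation of the circulation.** Suppose first that $A$ is $C^1$. Let $o+c(\tau)$ traverse the three edges of $\Delta$, affinely and in unit time each. Then $\Gamma(s)/s^2=s^{-1}\oint\langle A(o+sc),\dot c\rangle\,d\tau$. Write $A'$ for the derivative of $A$ at $y=o+sc$. Integration by parts on the closed curve gives $\oint\langle A(y),\dot c\rangle\,d\tau=-s\oint\langle A'\dot c,c\rangle\,d\tau$. Therefore
$$\frac d{ds}\frac{\Gamma(s)}{s^2}=\frac1s\oint\big(\langle A'c,\dot c\rangle+\langle A'\dot c,c\rangle\big)\,d\tau .$$
Only the symmetric part of $A'$ appears here. By monotonicity and (OS), it lies between $0$ and $\beta h''(y)$. The Cauchy–Schwarz inequality then gives
$$\Big|\Gamma(1)-\frac{\Gamma(\Lambda)}{\Lambda^2}\Big|\le2\beta\int_1^\Lambda\frac{ds}s\oint|c|_{o+sc}\,|\dot c|_{o+sc}\,d\tau .\tag{B.3}$$

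This bound also holds when $A$ is only continuous. Indeed, the union of the triangles $\Delta_s$ is a compact subset of $\operatorname{ri}\mathcal X$. Convolving $A$ and $h$ with the same nonnegative mollifier on $\mathcal Z$ preserves monotonicity and (OS) near this set. The mollified $A$ and $h''$ converge uniformly there, so (B.3) passes to the limit.

By (3.1), we have $|c|_y\le\sqrt{\kappa E}$, and $|\dot c|_y\le\sqrt{\kappa E/(\tau(1-\tau))}$ at the parameter $\tau\in(0,1)$ of each edge. Since $\int_0^1(\tau(1-\tau))^{-1/2}d\tau=\pi$, we obtain
$$|\Gamma(1)|\le\frac{E}{\varrho^2}|\Gamma(\Lambda)|+3\pi\kappa\beta E\log\frac{\varrho^2}E .\tag{B.4}$$

**Step 3: The circulation at scale $\varrho$.** For $a,b\in\Delta_\Lambda$ and $\tau_0\in(0,1)$, (3.1) gives
$$D\big(b,(1-\tau_0)a+\tau_0b\big)=\int_{\tau_0}^1(1-\tau)|b-a|^2_{(1-\tau)a+\tau b}\,d\tau\le\kappa\varrho^2\log(1/\tau_0).$$
Let $g$ be the barycenter of $\Delta_\Lambda$, and let $m$ be the midpoint of an edge $[a,b]$. The last bound shows that $D(a,m)$ and $D(b,m)$ are at most $\kappa\varrho^2\log2$. Applied to the median ending at $m$, it gives $D(m,g)\le\kappa\varrho^2\log(3/2)$.

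Applying (CB) to $(g,m,a)$ and to $(g,m,b)$ now yields
$$|\langle A(m)-A(g),b-a\rangle|\le2G(\kappa\log3+1)\varrho^2\le5\kappa G\varrho^2 .$$
Moreover, by (B.1),
$$|I(a,b)-\langle A(m),b-a\rangle|=|D_A(b,m)-D_A(a,m)|\le\kappa\beta\varrho^2 .$$
The terms $\langle A(g),b-a\rangle$ sum to zero over the three edges. Hence $|\Gamma(\Lambda)|\le\kappa\varrho^2(15G+3\beta)$.

**Step 4: Conclusion.** Combining this with (B.2) and (B.4), we get
$$\Psi(\Delta)\le\kappa E\big(15G+4\beta+10\beta\log(\varrho^2/E)\big).$$
Since $E\log(\delta/E)\le\delta$, we have $E\log(\varrho^2/E)\le E\log_+(\varrho^2/\delta)+\delta$, and (3.2) follows. ∎

# C Convergence analysis of the mirror-prox algorithm

Apply (2.1) to the second step of (MP) with test point $p$, and to the first step with test point $X_{t+1}$. Adding the two inequalities gives
$$\begin{aligned}\gamma_t\langle V_{t+1/2},X_{t+1/2}-p\rangle\le{}&D(p,X_t)-D(p,X_{t+1})-E(\Delta^t)\\&+\gamma_t\langle V_{t+1/2}-V_t,X_{t+1/2}-X_{t+1}\rangle .\end{aligned}\tag{C.1}$$
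With a perfect oracle, this is (4.1). By monotonicity, we also have
$$\Big(\sum_{t=1}^T\gamma_t\Big)\langle A(p),\bar X_T-p\rangle\le\sum_{t=1}^T\gamma_t\langle A(X_{t+1/2}),X_{t+1/2}-p\rangle .\tag{C.2}$$

## C.1 Deterministic analysis

*Proof of Theorem 1(a).* Since $L_T=L(H/T)$, Proposition 2 gives $\gamma_t\Psi(\Delta^t)-E(\Delta^t)\le H/T$. Summing (4.1) bounds the right-hand side of (C.2) by $D(p,x_c)+H$. Taking the supremum over $p$ with $D(p,x_c)\le H$ proves the claim. ∎

## C.2 Stochastic analysis

*Proof of Theorem 1(b).* Proposition 2 now gives $\gamma_t\Psi(\Delta^t)\le\frac12(E(\Delta^t)+H/T)$. By Young's inequality and strong convexity,
$$\gamma_t\langle U_{t+1/2}-U_t,X_{t+1/2}-X_{t+1}\rangle\le\frac{\gamma_t^2}{K_0}\|U_{t+1/2}-U_t\|_*^2+\frac12E(\Delta^t).$$
Following [6], let $Z_1=x_c$ and $Z_{t+1}=P_{Z_t}(\gamma_tU_{t+1/2})$. Then (2.1) and Young's inequality give
$$\gamma_t\langle U_{t+1/2},p-Z_t\rangle\le D(p,Z_t)-D(p,Z_{t+1})+\frac{\gamma_t^2}{2K_0}\|U_{t+1/2}\|_*^2 .$$
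Insert these bounds in (C.1) and sum. For every $N\le T$ and $p\in\mathcal X$, we obtain
$$\sum_{t=1}^N\gamma_t\langle A(X_{t+1/2}),X_{t+1/2}-p\rangle\le2D(p,x_c)+\frac H2+M_N+\Xi,\tag{C.3}$$
where
$$M_N=\sum_{t=1}^N\gamma_t\langle U_{t+1/2},Z_t-X_{t+1/2}\rangle,\qquad \Xi=\sum_{t=1}^T\frac{\gamma_t^2}{K_0}\Big(\|U_{t+1/2}-U_t\|_*^2+\tfrac12\|U_{t+1/2}\|_*^2\Big).$$

We have $\mathbb E\,\Xi\le\frac92(\sigma^2/K_0)\sum_t\gamma_t^2$, and $M_N$ is a local martingale. When $p$ is a solution $x^*$, the left-hand side of (C.3) is nonnegative. Thus $M_N$ is bounded below by an integrable random variable, and Fatou's lemma gives $\mathbb EM_T\le0$. The claim follows by combining (C.2) and (C.3), maximizing over $p$, and taking expectations. ∎

## C.3 Adaptive analysis

*Proof of Theorem 2.* Let $t\le T$. Every trial step-size $\gamma_t\le1/L^*$ is accepted. In case (a), this follows from Proposition 2 and $L(\delta_t)\le L(\delta_T)=L^*$. In case (b), it follows from (RL).

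Hence $\gamma_t\ge\min\{\gamma_0,1/(2L^*)\}$ for all $t\le T$. The total number of halvings is $\log_2(\gamma_0/\gamma_T)$, and each costs one extra query. This proves the query bound.

The accepted steps satisfy $\gamma_t\Psi(\Delta^t)-E(\Delta^t)\le\delta_t$, and $\sum_t\delta_t\le\delta$. Summing (4.1) and using (C.2) gives $\operatorname{Gap}_H(\bar X_T)\le(H+\delta)/\sum_{t=1}^T\gamma_t$. ∎

# D Proof of the lower bound

All norms in this appendix are Euclidean. Let $\mathcal E_t=\operatorname{span}(e_1,\dots,e_t)\subseteq\mathbb R^n$, with $\mathcal E_0=\{0\}$, and let $\mathbf 1=(1,\dots,1)\in\mathbb R^n$.

## D.1 The hard operator

We will use the following form of Hardy's inequality.

**Lemma D.1.** *Let $w_1,\dots,w_N>0$, let $q_1,\dots,q_N\ge0$, and let $\bar s_i=\sum_{j\ge i}w_j^2$. Then*
$$\sum_{i\le j}\frac{w_iw_jq_iq_j}{\bar s_i}\le\frac52\sum_iq_i^2 .$$

*Proof.* We have $2w_iw_jq_iq_j\le q_i^2w_j^2(\bar s_i/\bar s_j)^{1/2}+q_j^2w_i^2(\bar s_j/\bar s_i)^{1/2}$. Since $w_i^2=\bar s_i-\bar s_{i+1}$, comparison with integrals gives
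$$\sum_{j\ge i}w_j^2\bar s_j^{-1/2}\le2\bar s_i^{1/2},\qquad\sum_{i\le j}w_i^2\bar s_i^{-3/2}\le\bar s_j^{-1/2}+\int_{\bar s_j}^\infty s^{-3/2}ds=3\bar s_j^{-1/2}.$$
Divide the first inequality by $\bar s_i$ and sum. ∎

**Proposition D.1.** *There are absolute constants $C$ and $\lambda_0$ with the following property. For every power of two $\lambda\ge\lambda_0$ and every $n\ge e^{4\lambda}$, there is a $C^1$ map $F\colon\mathbb R^n\to\mathbb R^n$ such that:*

*(i) $F(\mathcal E_t)\subseteq\mathcal E_{t+1}$ for $0\le t<n$;*

*(ii) $0\le\langle F'(x)u,u\rangle\le C\|u\|^2$ for all $x,u$;*

*(iii) $\|F(x)\|\le C\sqrt n$ whenever $\|x\|\le\sqrt n$;*

*(iv) $\langle F(\mathbf 1),x-\mathbf 1\rangle\ge\lambda/2$ for all $x\in\mathcal E_{n-\lambda}$.*

*Proof.* **Construction.** Extend a point $x\in\mathbb R^n$ to a sequence indexed by $\mathbb Z$, with $x_i=1$ for $i\le0$ and $x_i=0$ for $i>n$. Directions $u\in\mathbb R^n$ are extended by zero. Let $(e_i)_{i\in\mathbb Z}$ be the unit sequences, and let $\Pi$ be the restriction to the coordinates $1,\dots,n$. Sums over $i$ range over $\mathbb Z$. Sums over $m$ range over $\{1,2,4,\dots,\lambda/2\}$, so $\sum_m1/m\le2$.

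Fix a $C^1$ function $\omega$ with $\omega=0$ on $(-\infty,0]$, $\omega=1$ on $[1,\infty)$ and $0\le\omega'\le2$. With $s_0=144\lambda e^{2\lambda}$, set
$$\chi(r)=1-\omega\Big(\frac{\log(r/4)}\lambda\Big),\qquad\theta(s)=\lambda\,\omega\Big(\frac{\log(s/s_0)}\lambda\Big),\qquad\phi(t)=\int_0^t\omega(|v|-1)\,dv,$$
where $\chi(0)=1$ and $\theta(0)=0$. Note that $|r\chi'(r)|\le2/\lambda$ and $0\le s\theta'(s)\le2$.

Define links, chains and triangles by
$$\Phi_{i,j}(x)=\chi\Big(\sqrt{x_i^2+x_j^2}\Big)(x_je_i-x_ie_j),\qquad S_m=\frac1m\sum_i\Phi_{i,i+m},$$
$$W_{i,m}=\Phi_{i,i+m}+\Phi_{i+m,i+2m}-\Phi_{i,i+2m}.$$
We have $\|\Phi_{i,j}\|\le4e^\lambda$, so $\|W_{i,m}\|\le12e^\lambda$. Moreover, $W_{i,m}=0$ unless $-2m<i\le n$, and
$$\frac1{2m}\sum_iW_{i,m}=S_m-S_{2m}.\tag{D.1}$$
The tail energies
$$s_{i,m}=\sum_{j\ge i+2m}\|W_{j,m}\|^2,\qquad\bar s_{i,m}=\sum_{j\ge i}\|W_{j,m}\|^2$$
satisfy $\bar s_{i,m}\le s_{i,m}+s_0$, because $2m\le\lambda$.

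Finally, let $F=B+3600\,Y$, where
$$B=\Pi\Big[\lambda S_1-\sum_m\frac1{2m}\sum_i\theta(s_{i,m})W_{i,m}\Big],\qquad Y_j(x)=\phi(x_j)+\sum_m\frac{x_j-x_{j+m}}m\quad(1\le j\le n).$$
This map is $C^1$.

**Proof of (i).** Let $x\in\mathcal E_t$. The $j$-th coordinate of $S_1(x)$ is a linear combination of $x_{j-1}$ and $x_{j+1}$, so it vanishes for $j\ge t+2$. If $i+2m>t$, then $s_{i,m}=0$ and $\theta(s_{i,m})=0$. If $i+2m\le t$, then $W_{i,m}$ is supported on coordinates at most $t$. Also, $Y_j(x)=0$ for $j>t$.

**Proof of (ii).** Fix $x$ and $u$. For the triangle $(a,b,c)=(i,i+m,i+2m)$, define $q_{i,m}\ge0$ by
$$q_{i,m}^2=(u_a-u_b)^2+(u_b-u_c)^2+\sum_{j\in\{a,b,c\}:\,|x_j|>2}u_j^2 .$$
Write $q=q_{i,m}$ and $W=W_{i,m}$, and let $\Phi$ be any of the three links of $W$. We claim that
$$|\langle\Phi'u,u\rangle|\le9q^2/\lambda,\qquad|\langle W,u\rangle|\le3q\|W\|,\qquad\|W'u\|\le18q.\tag{D.2}$$

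Suppose first that $|x_a|,|x_b|,|x_c|\le2$. Then the three cutoffs equal $1$ near $x$, so $\langle\Phi'u,u\rangle=0$ and
$$W=(x_b-x_c)e_a+(x_c-x_a)e_b+(x_a-x_b)e_c .$$
The entries of $W$ sum to zero, so $|\langle W,u\rangle|\le q\|W\|$. Also, $\|W'u\|^2\le3q^2$.

Otherwise, one of $u_a^2,u_b^2,u_c^2$ appears in $q^2$, and therefore $u_a^2+u_b^2+u_c^2\le9q^2$. For a link $(j,k)$ with $r=(x_j^2+x_k^2)^{1/2}$, we have
$$\Phi_{j,k}'u=\chi(r)(u_ke_j-u_je_k)+\frac{\chi'(r)}r(x_ju_j+x_ku_k)(x_ke_j-x_je_k),$$
where the second term is absent for $r\le4$. Hence $|\langle\Phi'_{j,k}u,u\rangle|\le(u_j^2+u_k^2)/\lambda$ and $\|\Phi_{j,k}'u\|\le2(u_j^2+u_k^2)^{1/2}$. This proves (D.2) in both cases.

Now let $Q=\sum_m\frac1m\sum_iq_{i,m}^2$. Differentiating $B$ gives
$$\begin{aligned}\langle B'u,u\rangle={}&\lambda\sum_i\langle\Phi_{i,i+1}'u,u\rangle-\sum_m\frac1{2m}\sum_i\theta(s_{i,m})\langle W_{i,m}'u,u\rangle\\&-\sum_m\frac1m\sum_i\theta'(s_{i,m})\langle W_{i,m},u\rangle\sum_{j\ge i+2m}\langle W_{j,m},W_{j,m}'u\rangle .\end{aligned}$$
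By (D.2) and $0\le\theta\le\lambda$, the first two terms are at most $9Q$ and $14Q$ in absolute value.

In the third term, $\theta'(s_{i,m})\ne0$ forces $s_{i,m}\ge s_0$, so $\theta'(s_{i,m})\le2/s_{i,m}\le4/\bar s_{i,m}$. For each $m$, apply (D.2) and then Lemma D.1 to the nonzero values $w_i=\|W_{i,m}\|$. The third term is then at most $4\cdot3\cdot18\cdot\frac52\,Q=540Q$ in absolute value. Altogether,
$$|\langle B'u,u\rangle|\le600\,Q.\tag{D.3}$$

On the other hand,
$$\langle Y'u,u\rangle=\sum_j\phi'(x_j)u_j^2+\frac12\sum_m\frac1m\sum_i(u_i-u_{i+m})^2\le5\|u\|^2 .$$
Since $\phi'(t)=1$ for $|t|>2$, we also have
$$Q\le2\sum_m\frac1m\sum_i(u_i-u_{i+m})^2+6\sum_{j:\,|x_j|>2}u_j^2\le6\langle Y'u,u\rangle .$$
With (D.3), this gives $0\le\langle F'u,u\rangle\le7200\langle Y'u,u\rangle\le36000\|u\|^2$.

**Proof of (iii).** Telescoping (D.1) gives
$$B=\Pi\Big[\lambda S_\lambda+\sum_m\frac1{2m}\sum_i\big(\lambda-\theta(s_{i,m})\big)W_{i,m}\Big].$$
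The $j$-th coordinate of $\lambda S_\lambda$ is at most $|x_{j-\lambda}|+|x_{j+\lambda}|$ in absolute value. Thus $\|\Pi\lambda S_\lambda\|\le2\|x\|+\sqrt\lambda\le3\sqrt n$.

Fix $m$, and consider the indices $i$ with $W_{i,m}\ne0$ and $\theta(s_{i,m})<\lambda$. Each has $s_{i,m}<s_0e^\lambda$, and hence $\bar s_{i,m}\le2s_0e^\lambda$. Applying this to the smallest such index shows that the sum of $\|W_{i,m}\|^2$ over all of them is at most $2s_0e^\lambda$. Each coordinate belongs to three triangles, so
$$\Big\|\sum_i\big(\lambda-\theta(s_{i,m})\big)W_{i,m}\Big\|^2\le6\lambda^2s_0e^\lambda=864\lambda^3e^{3\lambda}\le n$$
once $\lambda_0$ is large enough. Therefore $\|B(x)\|\le4\sqrt n$. Since $\|Y(x)\|\le5\|x\|$, properties (ii) and (iii) hold with $C=36000$.

**Proof of (iv).** The extension of $\mathbf 1$ equals $1$ for $i\le n$ and $0$ for $i>n$. At this point, $W_{i,m}\ne0$ only for $n-2m<i\le n$, and then $\|W_{i,m}\|^2=2$. So $s_{i,m}\le4m\le s_0$, and all the coefficients $\theta(s_{i,m})$ vanish. It follows that
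$$B(\mathbf 1)=-\lambda e_n,\qquad Y(\mathbf 1)=\sum_m\frac1m\sum_{j=n-m+1}^ne_j .$$
Hence $F(\mathbf 1)$ is orthogonal to $\mathcal E_{n-\lambda}$. For $x$ in this subspace, $\langle F(\mathbf 1),x-\mathbf 1\rangle=\lambda-3600\log_2\lambda$, which is at least $\lambda/2$ once $\lambda_0$ is large enough. ∎

## D.2 The resisting oracle

*Proof of Theorem 3.* Let $n=2T$. Suppose that $F\colon\mathbb R^n\to\mathbb R^n$ satisfies property (i) of Proposition D.1, and that $\langle F(\mathbf 1),x-\mathbf 1\rangle\ge g$ for all $x\in\mathcal E_T$. For $a>0$ and a matrix $O\in\mathbb R^{d\times n}$ with orthonormal columns $o_1,\dots,o_n$, let
$$A(x)=\frac{aR}{\sqrt n}\,O\,F\Big(\frac{\sqrt n}RO^\top x\Big).$$

We choose $O$ by the standard resisting oracle argument [10, 12]. When the method issues its $t$-th query $y_t$, pick a unit vector $o_t$ orthogonal to $o_1,\dots,o_{t-1}$ and $y_1,\dots,y_t$. All later columns will also be orthogonal to $y_t$, so $O^\top y_t\in\mathcal E_{t-1}$. By (i), the answer $A(y_t)$ depends only on $o_1,\dots,o_t$.

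Once the method outputs $\hat x$, pick the remaining columns orthogonal to the previous ones, to all the queries, and to $\hat x$. This is possible because $d\ge3T+1$. Then $O^\top\hat x\in\mathcal E_T$. Testing the gap at $p=RO\mathbf 1/\sqrt n\in\mathcal X$ gives
$$\operatorname{Gap}_H(\hat x)\ge\frac{agR^2}{2T}.\tag{D.4}$$

We apply (D.4) to two operators. The first is the linear chain $F_j(x)=x_{j+1}-x_{j-1}$, with $x_0=1$ and $x_{n+1}=0$. Its Jacobian is skew-symmetric with norm at most $2$, and $F(\mathbf 1)=-e_n$, so $g=1$. With $a=G/2$, the operator $A$ is monotone and satisfies (OS) and (CB). It forces a gap of at least $GR^2/(4T)$.

For the second, let $T\ge T_0:=e^{8\lambda_0}$, and let $\lambda$ be the largest power of two with $e^{4\lambda}\le2T$. Then $\lambda_0\le\frac18\log T\le\lambda\le T$, so Proposition D.1 supplies a map $F$ with $g=\lambda/2$. Take $a=\beta/(3136\,C)$. By (ii), $A$ is monotone and satisfies (OS). By (iii), $\|A\|\le aCR$ on $\mathcal X$, so
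$$\Psi(\Delta)\le4aCR^2=\beta\varrho^2\le G\varrho^2,$$
which gives (CB). By (D.4), this operator forces a gap of at least $aR^2\log T/(32T)$.

For $T\ge T_0$, choose whichever of the two operators gives the larger bound. For $T<T_0$, the first one suffices, since $\beta\log T\le G\log T_0$. ∎
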